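# A Simpler Proof for Any Learnable Adversarial Deterministic MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

Dekel and Hazan (2013) gave a polynomial-time algorithm with regret $O(n^2mT^{2/3})$ for adversarial deterministic Markov decision processes with $n$ states, $m$ edges and bandit feedback. We give a short, self-contained proof of this theorem. It uses no bandit algorithm: the player runs ordinary multiplicative weights and reads one randomly chosen loss per epoch. It also treats periodic and aperiodic graphs together. The resulting bound is $10\,n(m\ln n)^{1/3}T^{2/3}$, and it holds on every graph that admits sub-linear regret.

## 1. Introduction

In sequential decision making, each choice determines which choices will be open next. A driver on a network of one-way streets, for instance, learns the delay on a street only by driving down it, and must get to that street first. The *adversarial deterministic Markov decision process with bandit feedback* (ADMDP) models this situation when the delays may change arbitrarily.

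The model is a game of $T$ steps on a directed graph $G=(\mathcal V,\mathcal E)$ with $n$ states, $m$ edges and an initial state $v_0$. Every state has an outgoing edge and is reachable from $v_0$. The player knows $G$ and $T$. Before play begins, an adversary secretly fixes loss functions $f_1,\dots,f_T:\mathcal E\to[0,1]$. Starting from $V_0=v_0$, at step $t$ the player traverses an edge $(V_{t-1},V_t)$, which she may choose at random. She pays $f_t(V_{t-1},V_t)$ and sees only this number.

A *policy* is a map $\pi$ that sends each state to one of its out-neighbors. The player's *regret* is

$$R(T)=\mathbf E\Big[\sum_{t=1}^T f_t(V_{t-1},V_t)\Big]-\min_\pi\sum_{t=1}^T f_t\big(\pi^{t-1}(v_0),\pi^t(v_0)\big).$$

Sub-linear regret requires a condition on $G$, which we call *feasibility* (Sec. 3). Every strongly connected graph is feasible, whatever its period. We show that on every feasible graph a polynomial-time player achieves

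$$R(T)\le 10\,n\,(m\ln n)^{1/3}\,T^{2/3}.$$

The proof rests on one fact: given $n(n-1)$ steps of notice, the player can be wherever any walk from $v_0$ could be. She can therefore look up one entry of the adversary's loss table for the price of a short detour. As a function of $T$ and $J$, making $J$ random lookups costs $O(J)$, and a full-information algorithm that sees only these entries has regret $O(T/\sqrt J)$. The two terms balance at $J=T^{2/3}$.

### 1.1. Related Work and Our Contribution

Arora et al. (2012a) obtained regret $\tilde O(T^{3/4})$ on aperiodic graphs. Dekel and Hazan (2013) improved this to $O(n^2mT^{2/3})$ and allowed any period. Dekel et al. (2014) showed that the exponent $2/3$ is optimal.

The proof of Dekel and Hazan is a reduction to the bandit shortest path problem, and it imports three results:

- the semi-bandit algorithm of Audibert et al. (2011), which runs mirror descent with importance-weighted estimates over the convex hull of the paths;
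- the bound of Denardo (1977) on walk lengths in aperiodic graphs;
- the decomposition into cyclic classes, used to adapt the construction to periodic graphs.

Other known ways to reach the exponent $2/3$ give less. Batched Exp3 (Arora et al., 2012b) with one arm per policy has running time and regret bound exponential in $n$. The Hedge algorithm of Dai et al. (2022) allows stochastic transitions, but it takes exponential time and assumes a self-loop. The efficient algorithm of Chandrasekaran and Tewari (2023) needs full information.

Our contribution is a proof of the full theorem that needs none of the three imported results. It consists of a pigeonhole argument, the potential inequality for multiplicative weights, and linearity of expectation. It has no importance weights, variance bound, convex projection or flow decomposition. We also correct the description of the graphs on which the theorem holds.

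The ingredients have known sources. Epochs and phased cycles come from Arora et al. (2012a) and Dekel and Hazan (2013). Feeding a full-information algorithm with samples taken at random times in each epoch is an idea of Awerbuch and Kleinberg (2004); see also Blum and Mansour (2007) and Cheng et al. (2023). The closest use of it is by Cesa-Bianchi et al. (2013), who explore every action once per epoch against an adversary with bounded memory. Here a single edge is explored on behalf of exponentially many cycles. Multiplicative weights goes back to Littlewood and Warmuth (1994), and we use the form in Arora, Hazan and Kale (2012). Our sampling procedure is the dynamic program of Takimoto and Warmuth (2003). Lemma 2.1 is a version of classical facts on powers of nonnegative matrices (Wielandt, 1950; Denardo, 1977), and padding with a short cycle is a classical way to prove them.

## 2. Preliminaries

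The regret is zero if $n=1$, so assume $n\ge2$. Put $d=n(n-1)$ and note that $d\ge n$.

Walks may repeat states. A *cycle* is a closed walk of positive length. A state $v$ is *recurrent* if it lies on a cycle, and its *period* $\gamma(v)$ is the greatest common divisor of the lengths of all cycles through $v$.

**Lemma 2.1.** *Suppose that a walk of length $r$ leads from $u$ to a recurrent state $v$. If $L\ge d$ and $L\equiv r \pmod{\gamma(v)}$, then a walk of length exactly $L$ leads from $u$ to $v$.*

*Proof.* Let $k\le n$ be the length of a shortest cycle through $v$. The residues modulo $k$ of the lengths of cycles through $v$ are closed under addition, so they form a subgroup of $\mathbb Z_k$. This subgroup contains $\gamma(v)$, which is an integer combination of those lengths, and hence it contains $L-r$. Appending a suitable cycle to the given walk therefore makes its length congruent to $L$ modulo $k$.

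Take a shortest walk from $u$ to $v$ whose length $r'$ is congruent to $L$ modulo $k$. The pairs (state, time modulo $k$) along it are distinct, since otherwise we could cut out a piece. Thus $r'<nk\le L+k$, and the congruence forces $r'\le L$. Now append $(L-r')/k$ laps of the $k$-cycle. $\square$

Such a walk can be found by listing the states reachable from $u$ in exactly $1,\dots,L$ steps and backtracking from $v$.

## 3. Necessary and Sufficient Conditions on $G$

We call $G$ *feasible* if every recurrent state $v$ satisfies two conditions:

- **(F1)** $v$ is reachable from every state.
- **(F2)** All walks from $v_0$ to $v$ have the same length modulo $\gamma(v)$.

Let $S_t$ be the set of states reachable from $v_0$ in exactly $t$ steps. The algorithm uses feasibility only through the following consequence.

**Corollary 3.1.** *If $G$ is feasible, $u\in S_s$, $v\in S_t$ and $t-s\ge d$, then a walk of length exactly $t-s$ leads from $u$ to $v$.*

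*Proof.* Since $t\ge n$, a walk of length $t$ from $v_0$ to $v$ repeats some state. By (F1), $v$ leads back to that state, so $v$ is recurrent. By (F1) again, a walk of some length $r$ leads from $u$ to $v$, and (F2) gives $s+r\equiv t\pmod{\gamma(v)}$. Apply Lemma 2.1 with $L=t-s$. $\square$

Condition (F1) says that the recurrent states form one strongly connected component, which is the hypothesis of Dekel and Hazan. Condition (F2) is vacuous when this component is aperiodic. It also holds in every strongly connected graph, because prefixing a fixed walk from $v$ to $v_0$ turns each walk from $v_0$ to $v$ into a closed walk.

Dekel and Hazan carry out their proof for strongly connected graphs and state that this loses no generality under (F1). That step overlooks (F2). In the graph with edges $v_0\to a$, $v_0\to b$, $a\to b$ and $b\to a$, the first move decides forever whether the player visits $a$ at odd or at even times, and the adversary can penalize either choice. In fact, no graph that we exclude can be learned.

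**Theorem 3.1.** *If $G$ is not feasible, then every player has regret $\Omega(T)$ on some loss sequence.*

The upper bound does not use this theorem, which we prove in the appendix.

## 4. An Algorithm for All Feasible Graphs

A *route* is a cycle $c=(c_0,\dots,c_k)$ with $1\le k\le n$ and $c_k=c_0\in S_d$. We view it as leaving $c_0$ at time $d$ and repeating forever. Its edge at step $t>d$ is thus

$$c(t)=(c_{i-1},c_i),\qquad\text{where } 1\le i\le k\ \text{ and }\ i\equiv t-d \pmod k .$$

The number of routes is $N\le n+\dots+n^n\le n^{n+1}$. By time $d$, every policy has entered a cycle of length at most $n$, so it agrees with some route on all steps $t>d$.

An edge is *available* at step $t$ if its tail lies in $S_{t-1}$. The edge $c(t)$ of a route is always available at step $t$.

### 4.1. The Algorithm

Fix an integer $q\ge2$, and set $\eta=1/q$ and $\tau=qd$. Divide time into $J=\lceil T/\tau\rceil$ epochs of $\tau$ steps. Any steps after $T$ are simulated, with $f_t\equiv0$. Let $I_j$ consist of the steps of epoch $j$ other than its first $d$.

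Each route starts with weight $w_1(c)=1$. Write $W_j=\sum_c w_j(c)$ and $p_j(c)=w_j(c)/W_j$. In epoch $j$ the player does the following.

1. **Draw** a route $C_j\sim p_j$. Independently, draw a *probe* $(t_j,e_j)$ uniformly from $I_j\times\mathcal E$.
2. **Walk** so as to traverse $C_j(t)$ at every step $t\in I_j$ with $|t-t_j|>d$. At step $t_j$, traverse $e_j$ if it is available, and $C_j(t_j)$ otherwise.
3. **Update** the weights by
$$w_{j+1}(c)=w_j(c)\big(1-\eta\,\ell_j(c)\big),\qquad\text{where }\ \ell_j(c)=f_{t_j}(e_j)\,\mathbb 1\{c(t_j)=e_j\}.$$

**Lemma 4.1.** *On a feasible graph, these instructions can be carried out with bandit feedback in polynomial time.*

*Proof.* *Walking.* The steps left free by instruction 2 are the first $d$ of the epoch, the $d$ before $t_j$, and the $d$ after $t_j$ (cut off at the end of the epoch). So each maximal run of free steps either ends the epoch, or has length at least $d$ and is followed by a prescribed available edge. Fill a run of the first kind arbitrarily, and a run of the second kind by Corollary 3.1.

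*Updating.* If $e_j$ is available, the player sees $f_{t_j}(e_j)$. Otherwise no route uses $e_j$ at step $t_j$, and the weights do not change. She stores the weights in the product form

$$w_j(c)=\prod_{i=1}^k A_{k,i}(c_{i-1},c_i),$$

where each matrix $A_{k,i}$, for $1\le i\le k\le n$, starts as the adjacency matrix of $G$. An update multiplies entry $e_j$ by $1-\eta f_{t_j}(e_j)$ in every $A_{k,i}$ with $i\equiv t_j-d\pmod k$.

*Drawing.* Let $P_{k,i}=A_{k,i+1}\cdots A_{k,k}$, with $P_{k,k}$ the identity. Draw $(k,c_0)\in\{1,\dots,n\}\times S_d$ with probability proportional to $P_{k,0}(c_0,c_0)$. Then, for $i=1,\dots,k$, draw $c_i$ with probability $A_{k,i}(c_{i-1},c_i)\,P_{k,i}(c_i,c_0)/P_{k,i-1}(c_{i-1},c_0)$. The product of these probabilities telescopes to $p_j(c)$. $\square$

### 4.2. Regret Upper Bound

**Theorem 4.1.** *For every feasible graph and every $T$, there is a polynomial-time player whose regret on every loss sequence satisfies*

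$$R(T)\le 10\,n\,(m\ln n)^{1/3}\,T^{2/3}.$$

*In particular, $R(T)=O(n^2mT^{2/3})$.*

*Proof.* Put $B=mn^3\ln n$, so that the claim is $R(T)\le10B^{1/3}T^{2/3}$. If $T\le B$, any player satisfies it. Otherwise let $x=(T/B)^{1/3}>1$, and run the algorithm with $q=\lceil x\rceil$, so that $2\le q\le 2x$. Let $c^\star$ be a route that agrees with the best policy on all steps $t>d$.

Write $\bar\ell_j=\sum_c p_j(c)\ell_j(c)$. Then $W_{j+1}=W_j(1-\eta\bar\ell_j)$. Since $e^{-y-y^2}\le1-y\le e^{-y}$ for $0\le y\le\frac12$, and $0\le\ell_j\le1$,

$$\exp\Big(-\eta(1+\eta)\sum_j\ell_j(c^\star)\Big)\le w_{J+1}(c^\star)\le W_{J+1}\le N\exp\Big(-\eta\sum_j\bar\ell_j\Big).$$

Taking logarithms gives

$$\sum_j\bar\ell_j\le(1+\eta)\sum_j\ell_j(c^\star)+\frac{\ln N}{\eta}.\tag{1}$$

Let $g_j(c)=\sum_{t\in I_j}f_t(c(t))$, and let $M=m(\tau-d)$ be the number of possible probes in an epoch. Averaging over the probe gives $\mathbf E[\ell_j(c)]=g_j(c)/M$ for each route $c$. The distribution $p_j$ depends only on earlier probes, so also $\mathbf E[\bar\ell_j]=\mathbf E[g_j(C_j)]/M$. Take expectations in (1), multiply by $M$, and use $\sum_j g_j(c^\star)\le T$:

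$$\mathbf E\Big[\sum_j g_j(C_j)\Big]-\sum_j g_j(c^\star)\le\eta T+\frac{M\ln N}{\eta}\le\frac Tq+q^2B.$$

The last inequality holds because $M\le mqd$ and $d\ln N\le n^3\ln n$.

In epoch $j$ the player follows $C_j$ on all but at most $3d+1\le4d$ steps, so she pays at most $g_j(C_j)+4d$. The best policy pays at least $\sum_j g_j(c^\star)$ in total. Since $J\le T/(qd)+1$ and $4d\le n^3\le B$,

$$R(T)\le\frac Tq+q^2B+4dJ\le\frac{5T}{x}+4x^2B+B\le10\,B^{1/3}T^{2/3}.\qquad\square$$

## 5. Extension to Arbitrary Shortest Path Algorithms

The proof of the regret bound is now complete. Dekel and Hazan also state a black-box inequality (their Theorem 4.1). We do not need it, but their construction gives it on every feasible graph once Corollary 3.1 is in hand.

For each $k\le n$ and $v\in S_d$, take layers $0,\dots,k$. The first and last layers contain only a copy of $v$, and the others are copies of $\mathcal V$. Join consecutive layers by the edges of $G$, and attach all these graphs to a common source and target by edges of loss zero. The source–target paths of the resulting graph $G^\star$ are exactly the routes. When $G$ is strongly connected and aperiodic, Lemma 2.1 gives $S_d=\mathcal V$, and $G^\star$ is the graph of Dekel and Hazan.

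**Proposition 5.1.** *Let $G$ be feasible. Suppose that a bandit or semi-bandit shortest path algorithm on $G^\star$ has regret at most $R_{\rm BSP}(J)$ over $J$ rounds, for all edge losses in $[0,1]$. Then it yields a player with $R(T)\le\frac TJR_{\rm BSP}(J)+Jd$.*

*Proof.* We may assume $T>Jd$. Define $I_j$ and $g_j$ as before, with $\tau=\lceil T/J\rceil$. In round $j$, give each copy of $e$ that enters layer $i$ of a graph of length $k$ the loss $\frac JT\sum_t f_t(e)$, summed over $t\in I_j$ with $t-d\equiv i\pmod k$. These losses are fixed in advance, and they lie in $[0,1]$ because $|I_j|\le T/J$. Route $c$ has total loss $\frac JTg_j(c)$.

The player joins the chosen route in $d$ steps by Corollary 3.1. She follows it throughout $I_j$, which reveals the loss of each of its edges. Her regret on the sets $I_j$ is at most $\frac TJR_{\rm BSP}(J)$, and the other steps cost at most $Jd$. $\square$

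## 6. Conclusions

The rate $T^{2/3}$ for ADMDPs can be attained in polynomial time while ignoring all but one loss per epoch. The player already pays for travel whenever she changes her route, and a detour to a random edge raises that cost by only a constant factor. We have not determined the optimal dependence on $n$ and $m$. It would also be interesting to know whether probing simplifies learning with stochastic transitions, where the player cannot choose her arrival times exactly.

## References

Arora, R., Dekel, O., and Tewari, A. Deterministic MDPs with adversarial rewards and bandit feedback. In *UAI*, 2012a.

Arora, R., Dekel, O., and Tewari, A. Online bandit learning against an adaptive adversary: from regret to policy regret. In *ICML*, 2012b.

Arora, S., Hazan, E., and Kale, S. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 8:121–164, 2012.

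Audibert, J.-Y., Bubeck, S., and Lugosi, G. Minimax policies for combinatorial prediction games. In *COLT*, 2011.

Awerbuch, B. and Kleinberg, R. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. In *STOC*, 2004.

Blum, A. and Mansour, Y. Learning, regret minimization, and equilibria. In *Algorithmic Game Theory*, chapter 4. Cambridge University Press, 2007.

Cesa-Bianchi, N., Dekel, O., and Shamir, O. Online learning with switching costs and other adaptive adversaries. In *NIPS*, 2013. arXiv:1302.4387.

Chandrasekaran, G. and Tewari, A. Learning in online MDPs: is there a price for handling the communicating case? In *UAI*, 2023. arXiv:2111.02024.

Cheng, D., Zhou, X., and Ji, B. Understanding the role of feedback in online learning with switching costs. In *ICML*, 2023. arXiv:2306.09588.

Dai, Y., Luo, H., and Chen, L. Follow-the-perturbed-leader for adversarial Markov decision processes with bandit feedback. In *NeurIPS*, 2022. arXiv:2205.13451.

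Dekel, O. and Hazan, E. Better rates for any adversarial deterministic MDP. In *ICML*, PMLR 28(3):675–683, 2013.

Dekel, O., Ding, J., Koren, T., and Peres, Y. Bandits with switching costs: $T^{2/3}$ regret. In *STOC*, 2014.

Denardo, E. V. Periods of connected networks and powers of nonnegative matrices. *Mathematics of Operations Research*, 2(1):20–24, 1977.

Littlestone, N. and Warmuth, M. K. The weighted majority algorithm. *Information and Computation*, 108(2):212–261, 1994. (Miscited as "Littlewood and Warmuth" in Sec. 1.1.)

Takimoto, E. and Warmuth, M. K. Path kernels and multiplicative updates. *Journal of Machine Learning Research*, 4:773–818, 2003.

Wielandt, H. Unzerlegbare, nicht negative Matrizen. *Mathematische Zeitschrift*, 52:642–648, 1950.

## Appendix

*Proof of Theorem 3.1.* Suppose first that (F1) fails, so a recurrent state $v$ is unreachable from some state $u$. Take a simple cycle $Z$ through $v$ and a simple cycle $Z'$ reachable from $u$. Then $Z$ is unreachable from $Z'$. For each of the two cycles, some policy enters it within $n$ steps and stays on it.

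Let $h=\lfloor T/3\rfloor$. The first loss sequence always charges $0$ on the edges of $Z'$ and $1$ elsewhere. The second agrees with it for $h$ steps, and then charges $0$ on the edges of $Z$ and $1$ elsewhere. The probability $p$ that the player visits $Z'$ by time $h$ is the same under both.

On the first sequence her regret is at least $(1-p)h-n$. On the second she pays at least $2h$ if she visits $Z'$ by time $h$, and at least $h$ otherwise. Some policy pays at most $h+n$, so her regret is at least $ph-n$. One of the two regrets is therefore at least $h/2-n$.

Now suppose that (F1) holds for all recurrent states and that (F2) fails at $v$. All congruences below are modulo $\gamma(v)$. By (F1), the set $K$ of recurrent states is the set of states reachable from $v$. Every walk enters $K$ by time $n$ and never leaves it.

For $u\in K$, all walks from $u$ to $v$ have lengths congruent to a single residue $\rho(u)$, since prefixing a fixed walk from $v$ to $u$ closes them. Hence $\rho(u)\equiv1+\rho(u')$ for each edge $(u,u')$ in $K$. If a walk from $v_0$ is at $u\in K$ at time $t$, call the residue of $t+\rho(u)$ its *phase*. The phase never changes once the walk is in $K$.

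Since (F2) fails, two walks from $v_0$ to $v$ have different phases. Neither repeats a state before entering $K$, so both phases are attained by policies. For each of these two phases $\alpha$, define a loss sequence as follows. For $t\le n$, let $f_t\equiv0$. For $t>n$, let $f_t(u,u')=0$ if $u'\in K$ and $t+\rho(u')\equiv\alpha$, and let $f_t(u,u')=1$ otherwise.

A policy of phase $\alpha$ pays nothing, while a walk of any other phase pays $T-n$. The player's phase is settled by time $n$, so it has the same distribution under both sequences. For one of them it differs from $\alpha$ with probability at least $1/2$, and her regret is then at least $(T-n)/2$. $\square$
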